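# On the Complexity of Cyclic Semantic Imports: Concept Signatures and DL-Lite

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kazakov and Ponomaryov showed that semantic imports make reasoning exponentially harder when they are acyclic, and undecidable, already for $\mathcal{EL}$, when they are cyclic. They asked what happens if only concept names are imported, and conjectured that cyclic imports are decidable for DL-Lite. We answer both questions with tight bounds, for ontologies without assertions, concrete domains or the universal role.

For $\mathcal{EL}^{++}$, $\mathcal{SHIQ}$ and $\mathcal{SRIQ}$, with the usual role restrictions imposed on the unfolded network, entailment is decidable as soon as every cycle contains one import of concept names only. If all imports are of this kind, entailment is 2ExpTime-complete from $\mathcal{EL}$ to $\mathcal{SRIQ}$ and undecidable for $\mathcal{ALCO}$. If they are also acyclic, the exponential increase disappears for $\mathcal{SHIQ}$, $\mathcal{SRIQ}$, $\mathcal{SHOIQ}$ and $\mathcal{SROIQ}$.

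Under arbitrary imports, DL-Lite with either role inclusions or number restrictions is PTime-complete in the core and Krom cases and 2ExpTime-complete in the Horn and Boolean cases. With both role inclusions and functionality, even the core case is undecidable.

## 1 Introduction and Motivation

An OWL ontology that imports another one receives all of its axioms. Kazakov and Ponomaryov [2017] proposed a finer mechanism, *semantic importing*. An import names a signature $\Sigma$, and a model of the importing ontology only has to agree on $\Sigma$ with some model of the imported one. Several ontologies can then reuse a common ontology without interfering with each other.

They also determined the cost. With acyclic imports, the complexity of entailment rises by one exponential for the main logics from $\mathcal{EL}$ to $\mathcal{SROIQ}$. With cyclic imports, entailment is undecidable from $\mathcal{EL}$ upwards, and their decision procedure covers only logics without roles. They asked whether the complexity drops if only concept names are imported, and conjectured that cyclic imports are decidable for the DL-Lite family.

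Hiding the roles does not make the problem propositional. Suppose that a university ontology states
$$\mathsf{Professor}\sqsubseteq\exists\mathsf{teaches}.\mathsf{Course},$$
and that the ontology of a research institute imports $\{\mathsf{Professor},\mathsf{Course}\}$ from it. The university ontology entails no non-trivial role-free inclusion over these names. Yet if the institute has no courses, it has no professors either. Thus an import communicates *which combinations of concept names are inhabited*, an exponential amount of information. With nominals and negation it can also communicate how many elements each combination has. We show that the first effect leads to 2ExpTime-hardness and the second to undecidability.

Call a network of imports a *concept network* if all its imports consist of concept names. Call it *quasi-acyclic* if every cycle contains at least one such import. Quasi-acyclic networks include all acyclic networks and all concept networks. Our first main result is the following table of completeness results, under the conventions of Sections 3 and 4. The first column of bounds is due to Kazakov and Ponomaryov. It also supplies the 3ExpTime lower bound for quasi-acyclic networks.

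| DLs | Acyclic (known) | Acyclic concept | Concept | Quasi-acyclic | Theorems |
|---|---|---|---|---|---|
| $\mathcal{EL}$ – $\mathcal{EL}^{++}$ | ExpTime | ExpTime | 2ExpTime | 2ExpTime | 1, 2, 8, 9 |
| $\mathcal{ALC}$ – $\mathcal{SHIQ}$ | 2ExpTime | ExpTime | 2ExpTime | 2ExpTime | 2, 8, 9 |
| $\mathcal{R}$ – $\mathcal{SRIQ}$ | 3ExpTime | 2ExpTime | 2ExpTime | 3ExpTime | 2, 8, 9 |
| $\mathcal{ALCHOIF}$ – $\mathcal{SHOIQ}$ | coN2ExpTime | coNExpTime | RE | RE | 3, 8 |
| $\mathcal{ROIF}$ – $\mathcal{SROIQ}$ | coN3ExpTime | coN2ExpTime | RE | RE | 3, 8 |

In particular, the known acyclic bounds for $\mathcal{SHIQ}$ and $\mathcal{SRIQ}$ hold for all quasi-acyclic networks.

Our second main result classifies the 24 basic DL-Lite logics of Artale et al. [2009] under *arbitrary* imports, which may be cyclic and may include roles. The conjecture holds for 16 of them and fails for the other 8.

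| Additional features | core, krom | horn, bool | Theorems |
|---|---|---|---|
| none, $\mathcal F$, $\mathcal N$ or $\mathcal H$ | PTime | 2ExpTime | 2, 5, 10, 11 |
| $\mathcal{HF}$ or $\mathcal{HN}$ | RE | RE | 4 |

The first row remains valid with role disjointness. It also remains valid with both $\mathcal H$ and $\mathcal N$, provided that no role which is counted is specialised anywhere in the network. Note that imports take DL-Lite$_{horn}$ from PTime to 2ExpTime.

Sections 2–4 give related work and definitions. Section 5 provides two tools for constructing networks, and Section 6 proves the lower bounds. Section 7 reduces entailment in networks to classical entailment, and Section 8 derives the upper bounds.

## 2 Related Work

The closest work is [Kazakov and Ponomaryov, 2017], cited below as [KP]. We use its semantics, its unfolding of a network, and its general upper bounds. To our knowledge, neither of the two questions has been settled since. Import-by-query [Cuenca Grau and Motik, 2012] also distinguishes shared concepts from shared roles, but it studies oracle access to one hidden ontology.

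Combining models along isomorphic reducts is the idea behind the method of Nelson and Oppen [1979] and behind fusions of description logics [Baader et al., 2002]. Wies et al. [2009] combine theories that share unary predicates by matching the cardinalities of Venn regions. Our upper bounds build on these ideas. The additional difficulty is that a network describes exponentially or infinitely many component theories.

For DL-Lite we adapt the translation into one-variable logic of Artale et al. [2009], with a restriction on role inclusions modelled on DL-Lite$_{\mathcal A}$ [Poggi et al., 2008]. Artale et al. also use subroles of functional roles to obtain ExpTime-hardness without imports. The same interaction drives Theorem 4. Our polynomial algorithm combines implication graphs [Aspvall et al., 1979] with pushdown reachability [Bouajjani et al., 1997]. The 2ExpTime lower bound follows the idea of simulating a machine by an automaton that can inspect its stack [Ibarra, 1971; Esparza et al., 2003].

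## 3 Preliminaries

We use the standard syntax and semantics of description logics (DLs). An ontology is a set of concept inclusions and role axioms, finite unless it arises by unfolding. There are no assertions, concrete domains or universal role. Numbers are written in unary, and unique names are not assumed. The logic $\mathcal{EL}^{++}$ extends $\mathcal{EL}$ by $\bot$, nominals and inclusions $r_1\circ\dots\circ r_k\sqsubseteq s$. The logic $\mathcal R$ extends $\mathcal{ALC}$ by regular role inclusions. We write $\mathcal I=_\Sigma\mathcal J$ if $\mathcal I$ and $\mathcal J$ have the same domain and the same $\Sigma$-reduct.

**Fact 1.** Classical entailment of concept inclusions is

- in PTime for $\mathcal{EL}^{++}$ [Baader et al., 2005];
- ExpTime-complete from $\mathcal{ALC}$ to $\mathcal{SHIQ}$, and coNExpTime-complete from $\mathcal{ALCHOIF}$ to $\mathcal{SHOIQ}$ (see [Tobies, 2001]);
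- 2ExpTime-complete from $\mathcal R$ to $\mathcal{SRIQ}$, and coN2ExpTime-complete from $\mathcal{ROIF}$ to $\mathcal{SROIQ}$ [Kazakov, 2008; Calvanese et al., 2009].

**Fact 2** [Calvanese et al., 2009]. Entailment in $\mathcal{SRIQ}$ reduces to reasoning in the logic $\mathcal{ZIQ}$, which is in ExpTime. The reduction takes time polynomial in the size of the concept inclusions and exponential in the size of the role axioms.

We use two elementary preservation properties. First, a nominal-free $\mathcal{SROIQ}$-axiom holds in a disjoint union iff it holds in every summand. Second, the extension of an $\mathcal{EL}^{++}$-concept in a direct product is the product of its extensions in the factors. Hence products preserve $\mathcal{EL}^{++}$-axioms. Moreover, a product violates $C\sqsubseteq C'$ if some factor does and $C$ is non-empty in all factors.

In DL-Lite, a role $R$ is a role name or its inverse. A *basic concept* $B$ is $\bot$, a concept name, or ${\geq}q\,R$ with $q\geq1$. We write $\exists R$ for ${\geq}1\,R$. There are four forms of concept inclusions:

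- *core*: $B\sqsubseteq B'$ and $B\sqsubseteq\neg B'$;
- *krom*: in addition $\neg B\sqsubseteq B'$;
- *horn*: $B_1\sqcap\dots\sqcap B_k\sqsubseteq B$;
- *bool*: inclusions between Boolean combinations of basic concepts.

By default only $q=1$ is allowed. The superscript $\mathcal F$ adds functionality axioms ${\geq}2\,R\sqsubseteq\bot$, the superscript $\mathcal N$ allows all $q$, and $\mathcal H$ adds role inclusions $R\sqsubseteq S$.

## 4 Semantic Importing

An *ontology network* $\mathcal N$ is a finite directed multigraph whose vertices are ontologies. An edge $e=\langle\mathcal O,\Sigma_e,\mathcal O'\rangle$ says that $\mathcal O$ imports the finite signature $\Sigma_e$ from $\mathcal O'$. Vertices with equal sets of axioms can be told apart by adding tautologies.

An instance of the entailment problem consists of $\mathcal N$, a vertex $\mathcal O_0$ and a concept inclusion $\alpha$, all in the logic under consideration. Its size is the length of its description, including the edges. We assume that every vertex is reachable from $\mathcal O_0$ and that the symbols of $\alpha$ occur in $\mathcal O_0$. A *path* is a sequence of consecutive edges, starting at $\mathcal O_0$ unless stated otherwise. The empty path is $\varepsilon$, and $\mathcal O_p$ is the last vertex of the path $p$.

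**Definition 1.** A *realization* is a family $(\mathcal I_p)$ of interpretations, indexed by paths, such that $\mathcal I_p\models\mathcal O_p$ for all paths $p$, and $\mathcal I_p=_{\Sigma_e}\mathcal I_{pe}$ for all paths $pe$. We write $\mathcal O_0\models_{\mathcal N}\alpha$ if $\mathcal I_\varepsilon\models\alpha$ in every realization.

This is the semantics of [KP, Definition 2]. A model agreement in their sense yields a realization by successive choices. Conversely, a realization yields the model agreement $\mathcal O\mapsto\{\mathcal I_p\mid\mathcal O_p=\mathcal O\}$.

Let $\theta_\varepsilon$ be the identity on symbols. Let $\theta_{pe}(X)$ be $\theta_p(X)$ if $X\in\Sigma_e$, and a fresh copy of $X$ otherwise. The *renamed closure* is $\widetilde{\mathcal O}=\bigcup_p\theta_p(\mathcal O_p)$. Its models $\mathcal I$ correspond to realizations through $X^{\mathcal I_p}=\theta_p(X)^{\mathcal I}$. Hence $\mathcal O_0\models_{\mathcal N}\alpha$ iff $\widetilde{\mathcal O}\models\alpha$. By compactness, entailment is in RE for all our logics [KP, Theorems 9 and 11].

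As in [KP, Theorem 10], if the logic has global restrictions on roles (simplicity and regularity), we require that $\widetilde{\mathcal O}$ together with $\alpha$ obeys them.

**Definition 2.** An edge $e$ is a *concept edge* if $\Sigma_e$ contains only concept names. A *concept network* has only concept edges. A network is *quasi-acyclic* if every directed cycle contains a concept edge.

For concept networks, the global restrictions only need to be checked vertex by vertex, with $\alpha$ added to $\mathcal O_0$.

**Lemma 1.** *Let $\mathcal I_p\models\mathcal O_p$ for all paths $p$, and let the $\Sigma_e$-reducts of $\mathcal I_p$ and $\mathcal I_{pe}$ be isomorphic for all paths $pe$. Then some realization starts with $\mathcal I_\varepsilon$.*

*Proof.* Keep $\mathcal I_\varepsilon$. By induction on paths, replace $\mathcal I_{pe}$ by an isomorphic copy that agrees on $\Sigma_e$ with the copy already chosen for $\mathcal I_p$. ∎

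For a finite set $\Sigma$ of concept names, the *$\Sigma$-type* of an element is the set of names in $\Sigma$ that it satisfies. Two $\Sigma$-reducts are isomorphic iff each type has the same number of elements in both.

## 5 Expressiveness of Ontology Networks

We first give a convenient way to describe renamed closures. A *template* consists of:

- a finite non-empty set $D$ of *directions*;
- a finite set $V$ of concept names, called *level names*, with a primed copy $V'$;
- a finite set $G$ of further symbols, called *global*;
- an ontology $K_0$ without primed names, and an ontology $K_d$ for each $d\in D$.

All remaining symbols are *local*. Take a concept name $X_p$ for each $X\in V$ and $p\in D^*$. The *unfolding* of the template contains $K_0$ with each $X\in V$ replaced by $X_\varepsilon$. For all $p$ and $d$, it also contains $K_d$ with $X$ replaced by $X_p$, $X'$ by $X_{pd}$, and the local symbols by fresh ones.

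**Lemma 2.** *From a template one can construct in polynomial time a network whose renamed closure is the unfolding, up to renaming. Its edges carry only concept names and global symbols.*

*Proof.* Take disjoint copies $V^0,V^1$ of $V$. Let $\mathcal O_0$ be $K_0$ with $V$ replaced by $V^0$. For $j\in\{0,1\}$, let $\mathcal O_d^j$ be $K_d$ with $V$ replaced by $V^j$ and $V'$ by $V^{1-j}$. Let $\mathcal O_0$ import $G\cup V^0$ from every $\mathcal O_d^0$, and let $\mathcal O_d^j$ import $G\cup V^{1-j}$ from every $\mathcal O_{d'}^{1-j}$.

Paths correspond to words over $D$. The path $pd$ ends in $\mathcal O_d^j$, where $j=|p|\bmod 2$. It inherits $G$ and the names in $V^j$, which are the $X_p$. Its local symbols and the names in $V^{1-j}$ are fresh, and the latter are the $X_{pd}$. ∎

A *jump* $A\leadsto B$ between concept names is the statement that $B$ is non-empty whenever $A$ is. Let $K$ be a possibly infinite set of jumps and of inclusions $A_1\sqcap\dots\sqcap A_k\sqsubseteq B$ between concept names. Fix concept names $S$ and $H$.

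Let $\mathrm{cl}(X)$ be the least set of names that contains $X$ and is closed under the inclusions of $K$. The set of *tokens* is the least set that contains $S$, and contains $B$ whenever $A\leadsto B$ is in $K$ and $A\in\mathrm{cl}(X)$ for some token $X$.

Using a separate role $r$ for each jump, we define two ontologies:

- $K^{\mathrm{EL}}$ replaces $A\leadsto B$ by $A\sqsubseteq\exists r.B$ and $\exists r.H\sqsubseteq H$;
- $K^{\mathrm{Lite}}$ replaces it by $A\sqsubseteq\exists r$ and $\exists r^-\sqsubseteq B$, and also contains $H\sqsubseteq\bot$.

**Lemma 3.** *The following are equivalent: (i) $H\in\mathrm{cl}(X)$ for some token $X$; (ii) $K^{\mathrm{EL}}\models S\sqsubseteq H$; (iii) $K^{\mathrm{Lite}}\models S\sqsubseteq\bot$.*

*Proof.* Assume (i). There are tokens $S=X_0,\dots,X_k$, each generated from the previous one, with $H\in\mathrm{cl}(X_k)$. Downward induction on $i$ gives $K^{\mathrm{EL}}\models X_i\sqsubseteq H$ and $K^{\mathrm{Lite}}\models X_i\sqsubseteq\bot$.

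If (i) fails, take the tokens as the domain and put $A^{\mathcal I}=\{X\mid A\in\mathrm{cl}(X)\}$. Interpret the role of $A\leadsto B$ as $A^{\mathcal I}\times\{B\}$. Then $H^{\mathcal I}=\emptyset$, $S\in S^{\mathcal I}$, and $\mathcal I$ is a model of both ontologies. ∎

## 6 Hardness Results

Our alternating Turing machines have two total transition functions $\delta_1,\delta_2$. States are accepting, existential, universal or deterministic. In existential and universal states, a transition changes only the state. In all other states $\delta_1=\delta_2$. Acceptance is defined inductively, and rejection is modelled by looping.

We consider a machine $M$ and a number $n\geq2$ in unary, and put $N=2^n$. The machine starts in state $q_0$ on cell $0$ of the blank tape and never leaves the cells $0,\dots,N-2$. Deciding acceptance is 2ExpTime-hard [Chandra et al., 1981], since the finite control can write any given input.

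Let $\Gamma$ consist of the tape symbols, including the blank $\square$, and the pairs of a state and a tape symbol. Let $f_i\colon\Gamma^3\to\Gamma$ give the new content of a cell under $\delta_i$ from the old contents of its left neighbour, the cell itself and its right neighbour. We can take $f_1=f_2$ on all triples whose middle letter carries no existential or universal state.

We write the configurations of a computation one after another, as blocks of length $N$, preceded by blanks. Every letter after the initial $(q_0,\square)$ is then obtained by the appropriate $f_i$ from the letters $N+1$, $N$ and $N-1$ places before it. This holds at block boundaries too, because cell $N-1$ stays blank and the head never moves left from cell $0$.

The first theorem strengthens [KP, Theorem 1], whose proof imports a role.

**Theorem 1.** *Entailment in acyclic concept networks is ExpTime-hard for $\mathcal{EL}$.*

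*Proof.* Let $M$ be deterministic, and let $f=f_1$. Put $a_j=\square$ for $0\leq j<N$, $a_N=(q_0,\square)$, and $a_{j+N+1}=f(a_j,a_{j+1},a_{j+2})$. Then $a_{N^2-N}$ is the content of cell $0$ after $N-2$ steps. Deciding whether it equals a given letter $a$ is ExpTime-hard.

All edges will carry the concept names $L^x$, for $x\in\Gamma$, and $B^{l,b}$, for $0\leq l<2n$ and $b\in\{0,1\}$. For $j<N^2$ with binary digits $j_l$, let $[j]=\sqcap_l B^{l,j_l}$. Put $(o_0,o_1,o_2,o_3)=(0,1,2,N+1)$. The paths of the network will guess $j$ bit by bit and compute the four numbers $j+o_k$.

The root $\mathcal O_0$ contains
$$\sqcap_{l\geq n}B^{l,0}\sqsubseteq L^\square,\qquad [N]\sqsubseteq L^{(q_0,\square)},\qquad \top\sqsubseteq X^k_0\quad(0\leq k\leq3).$$
For $l<2n$, a carry vector $c\in\{0,1\}^4$ and a bit $b$, define bits $s_k,c'_k$ by $b+(o_k)_l+c_k=s_k+2c'_k$. The ontology $\mathcal O_{l,c,b}$, of level $l$, contains
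$$X^k_{l+1}\equiv X^k_l\sqcap B^{l,s_k}\qquad(0\leq k\leq3).$$
The ontology $\mathcal O_*$, of level $2n$, contains $X^3_{2n}\sqsubseteq\exists r_k.X^k_{2n}$ for $k\leq2$, and
$$\exists r_0.L^x\sqcap\exists r_1.L^y\sqcap\exists r_2.L^z\sqsubseteq L^{f(x,y,z)}\qquad(x,y,z\in\Gamma).$$

The root imports from the two ontologies of level $0$ with zero carry vector. If $l+1<2n$, then $\mathcal O_{l,c,b}$ imports from $\mathcal O_{l+1,c',0}$ and $\mathcal O_{l+1,c',1}$. If $l+1=2n$ and $c'$ is zero, it imports from $\mathcal O_*$. An edge into level $l$ additionally carries $X^0_l,\dots,X^3_l$. The network has polynomial size.

The paths to $\mathcal O_*$ correspond to the numbers $j$ with $j+N+1<N^2$. In the copy of $\mathcal O_*$ for $j$, the name $X^k_{2n}$ is equivalent to $[j+o_k]$. By induction, $\widetilde{\mathcal O}\models[j]\sqsubseteq L^{a_j}$ for all $j<N^2$.

Conversely, take the domain $\{0,\dots,N^2-1\}$. Interpret the $B^{l,b}$ by binary digits, $L^x$ by $\{j\mid a_j=x\}$, and the $X$-names by their definitions. Interpret the $j$-th copy of $r_k$ by $\{(j+N+1,j+k)\}$. This is a model of $\widetilde{\mathcal O}$. Hence $[N^2-N]\sqsubseteq L^a$ is entailed iff $a_{N^2-N}=a$. ∎

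**Theorem 2.** *Entailment in concept networks is 2ExpTime-hard both for $\mathcal{EL}$ and for DL-Lite$_{horn}$.*

*Proof.* Consider a word $w=a_0\dots a_k$ over $\Gamma$ with $a_0=(q_0,\square)$, and put $a_j=\square$ for $j<0$. Its *view* is $u=(a_{k-N},a_{k-N+1},a_{k-N+2})$. Its $i$-th *successor* is $w\,f_i(u)$. We call $u$ and $w$ *final* if the middle letter of $u$ carries an accepting state, *universal* if it carries a universal state, and *existential* otherwise.

The *winning* words form the least set that contains all final words, all existential words with a winning successor, and all universal words whose successors are both winning. Starting from $a_0$, successive letters spell out computations of $M$. Branching and acceptance occur exactly when the cell under the head is about to be rewritten. Thus $a_0$ is winning iff $M$ accepts.

We define a template with jumps in which the tokens search for a winning strategy. Let $D=\Gamma\times\{1,2\}$. For $p\in D^*$, let $w(p)$ be $a_0$ followed by the first components of the directions in $p$. The level names are:

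- $T^0,T^1,T^2$, for arriving at a word and for returning from its first or second successor;
- $W$, for winning, and $C^d$ for $d\in D$, for calling a successor;
- counter bits $B^{j,b}$, for $0\leq j\leq n$ and $b\in\{0,1\}$.

The global names are $H$ and $L^{m,a}$, for $m\in\{N-2,N-1,N\}$ and $a\in\Gamma$. Write $[m]_p=\sqcap_jB_p^{j,m_j}$. We list the unfolding, with $p$ ranging over $D^*$ and $d$ over $D$.

The first axioms start a counter and increment it towards the root until it reaches $N$:
$$
\begin{aligned}
T^i_p&\sqsubseteq B_p^{j,0},\\
B_{pd}^{n,0}\sqcap B_{pd}^{j,b}\sqcap\big(\sqcap_{l<j}B_{pd}^{l,1}\big)&\sqsubseteq B_p^{j,1-b},\\
B_{pd}^{n,0}\sqcap B_{pd}^{j,b}\sqcap B_{pd}^{l,0}&\sqsubseteq B_p^{j,b}\qquad(l<j).
\end{aligned}\tag{1}
$$
The next axioms read the letter at distance $m$. The last line applies when the counter reaches the root with a value below $m$:
$$
\begin{aligned}
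{[m]}_{pd}&\sqsubseteq L^{m,a}&&(d=(a,i)),\\
{[m]}_\varepsilon&\sqsubseteq L^{m,a_0},\\
B_\varepsilon^{j,0}\sqcap\big(\sqcap_{l>j}B_\varepsilon^{l,m_l}\big)&\sqsubseteq L^{m,\square}&&(m_j=1).
\end{aligned}\tag{2}
$$
For $u=(x,y,z)$, let $\mathit{View}^u=L^{N,x}\sqcap L^{N-1,y}\sqcap L^{N-2,z}$ and $d_i(u)=(f_i(u),i)$. For $i=1,2$, add
$$
\begin{aligned}
&T_p^0\sqcap\mathit{View}^u\sqsubseteq W_p&&(u\text{ final}),\\
&T_p^0\sqcap\mathit{View}^u\sqsubseteq C_p^{d_i(u)},\quad T_p^i\sqcap\mathit{View}^u\sqsubseteq W_p&&(u\text{ existential}),\\
&T_p^{i-1}\sqcap\mathit{View}^u\sqsubseteq C_p^{d_i(u)},\quad T_p^2\sqcap\mathit{View}^u\sqsubseteq W_p&&(u\text{ universal}).
\end{aligned}\tag{3}
$$
Finally, add $W_\varepsilon\sqsubseteq H$ and, for $d=(a,i)$, the jumps
$$C^d_p\leadsto T^0_{pd},\qquad W_{pd}\leadsto T^i_p.\tag{4}$$
Let $S=T^0_\varepsilon$. All tokens are then $T$-names.

Consider $\mathrm{cl}(T^i_p)$. It contains no other $T$-name. By (1), for each $m\leq\min(|p|,N)$ it contains exactly the bits of $m$ at the prefix of $p$ of length $|p|-m$, and it contains no other bits. By (2), it contains $L^{m,a}$ iff $a$ is the letter of $w(p)$ at position $|p|-m$. So the axioms (3) apply only at $p$, and only for the view $u$ of $w(p)$. For this $u$, write $p{\cdot}i$ for $p\,d_i(u)$. Then $w(p{\cdot}i)$ is the $i$-th successor of $w(p)$.

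Suppose that $w(p)$ is winning and $T^0_p$ is a token. We claim that $W_p$ lies in the closure of a token, and argue by induction on the definition of winning.

- If $w(p)$ is final, the claim is immediate.
- If it is existential, let its $i$-th successor be winning. By (3) and (4), $T^0_{p\cdot i}$ is a token. By induction and (4), so is $T^i_p$, whose closure contains $W_p$.
- If it is universal, the same argument gives the tokens $T^0_{p\cdot1}$, $T^1_p$, $T^0_{p\cdot2}$ and $T^2_p$ in turn. The closure of the last one contains $W_p$.

For the converse, call $\varepsilon$ *admissible*. Call $q{\cdot}i$ admissible if $q$ is admissible and, in case $w(q)$ is universal and $i=2$, the word $w(q{\cdot}1)$ is winning. We claim that every token has one of two forms:

- $T_p^0$, where $p$ is admissible;
- $T_p^i$ with $i\geq1$, where $p{\cdot}i$ is admissible and $w(p{\cdot}i)$ is winning.

This holds for $S$. Take a token of either form; in both cases $p$ is admissible. If its closure contains $C_p^d$, then $pd$ is admissible by (3). If its closure contains $W_p$, then $w(p)$ is winning by (3). So both jumps in (4) preserve the claim. In particular, if $H$ lies in the closure of a token, then so does $W_\varepsilon$, and $a_0$ is winning.

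Thus $M$ accepts iff $H$ lies in the closure of a token. Replace the jumps as in Lemma 3, using local roles. The resulting templates have polynomial size, and their global symbols are concept names. Lemma 2 gives the required concept networks. ∎

**Theorem 3.** *Entailment in concept networks is RE-hard for $\mathcal{ALCO}$.*

*Proof.* We reduce the halting problem for deterministic two-counter machines started with empty counters [Minsky, 1967]. Let $z_c=1$ indicate that counter $c$ is positive, and $z_c=0$ that it is zero. For each non-halting state $q$ and each $(z_1,z_2)$, the machine has one instruction $(q',k_1,k_2)$. Here $k_c\in\{-1,0,1\}$ is added to counter $c$, and $k_c\geq0$ if $z_c=0$.

Use a template with one direction $d$, so that $D^*$ can be identified with $\mathbb N$. The level names are $C_1$, $C_2$, and $Q_q$ for each state $q$. There are no global symbols. Let $K_0=\{\top\sqsubseteq Q_{q_0},\ C_1\sqsubseteq\bot,\ C_2\sqsubseteq\bot\}$.

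The ontology $K_d$ uses a local role $r$ and local nominals $a_c,b_c$. It contains $Q_{\mathrm{halt}}\sqsubseteq\bot$ and, for $c=1,2$,
$$\top\sqsubseteq\exists r.\{a_c\},\qquad C_c\sqsubseteq\exists r.(\{a_c\}\sqcap C_c),\qquad\{b_c\}\sqsubseteq\neg C_c.\tag{5}$$
Put $Z_c^1=\exists r.C_c$ and $Z_c^0=\neg Z_c^1$. Put $U_c^{-1}=C_c\sqcap\neg\{a_c\}$, $U_c^0=C_c$ and $U_c^1=C_c\sqcup\{b_c\}$. For each instruction, $K_d$ contains
$$Q_q\sqcap Z_1^{z_1}\sqcap Z_2^{z_2}\sqsubseteq Q'_{q'}\sqcap(C'_1\leftrightarrow U_1^{k_1})\sqcap(C'_2\leftrightarrow U_2^{k_2}),$$
where $\leftrightarrow$ is the usual Boolean abbreviation.

If $C_c$ is non-empty, then by (5) it contains $a_c$, and $Z_c^1$ is the whole domain. Otherwise $Z_c^0$ is the whole domain. In both cases $b_c$ lies outside $C_c$. Suppose that the configuration at time $t$ is $(q,n_1,n_2)$. By induction on $t$, in every model of the unfolding the level-$t$ copy of $Q_q$ is the whole domain, and that of $C_c$ has exactly $n_c$ elements. So there is no model if the machine halts.

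If it does not halt, take the domain $\mathbb N$. At level $t$, let $Q_q=\mathbb N$ for the current state $q$, and let the other $Q$-names be empty. Let $C_c=\{0,\dots,n_c-1\}$, $a_c=\max(n_c-1,0)$, $b_c=n_c$ and $r=\mathbb N^2$. This is a model. Hence the network given by Lemma 2 entails $\top\sqsubseteq\bot$ iff the machine halts. ∎

**Theorem 4.** *Entailment in DL-Lite$_{core}^{\mathcal{HF}}$-networks is RE-hard, even if only two role names are imported.*

*Proof.* We reduce the correspondence problem of Post [1946]. Let $(u_i,v_i)$, for $i\in D$, be pairs of non-empty words over $\{f,g\}$. For $p=i_1\dots i_k$, write $u_p=u_{i_1}\cdots u_{i_k}$, and similarly $v_p$. The question is whether $u_p=v_p$ for some $p\neq\varepsilon$.

We regard $f$ and $g$ as global roles. For $R\in\{f,g,f^-,g^-\}$, let $X\to_RY$ abbreviate
$$X\sqsubseteq\exists s,\qquad s\sqsubseteq R,\qquad\exists s^-\sqsubseteq Y,$$
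where $s$ is a new local role. These axioms entail $X\sqsubseteq\exists R.Y$. For a word $w$ of such roles, $X\to_wY$ is the corresponding chain through new local concept names. Let $w^{-1}$ be $w$ reversed, with every role inverted.

The template has level names $A$ and $B$. The ontology $K_0$ states that $f^-$ and $g^-$ are functional. For each direction $i\in D$, the ontology $K_i$ consists of
$$A\to_{u_i}A',\qquad A'\sqsubseteq B',\qquad B'\to_{v_i^{-1}}B.$$
By Lemma 2, it suffices to show that the unfolding entails $A_\varepsilon\sqsubseteq B_\varepsilon$ iff there is a solution.

Let $p$ be a solution, and let $x$ belong to $A_\varepsilon$ in some model. A path labelled $u_p$ leads from $x$ to an element $y$ of $A_p$, which also lies in $B_p$. A path labelled $v_p^{-1}$ leads from $y$ to an element $z$ of $B_\varepsilon$. Since $u_p=v_p$ and $f^-,g^-$ are functional, $z=x$.

If there is no solution, take as domain the free group on $f,g$. Interpret both roles by right multiplication, and put
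$$A_p=\{u_p\},\qquad B_p=\{u_{pq}v_q^{-1}\mid q\in D^*,\ pq\neq\varepsilon\}.$$
Then $A_pu_i=A_{pi}\subseteq B_{pi}$ and $B_{pi}v_i^{-1}\subseteq B_p$. Whenever $Xw\subseteq Y$, the axioms $X\to_wY$ can be satisfied: interpret the intermediate names by the translates of $X$, and each $s$ by the restriction of its role $R$ to the preceding name. So we obtain a model. The identity element lies in $A_\varepsilon$ but not in $B_\varepsilon$. ∎

**Theorem 5.** *Entailment is PTime-hard for acyclic concept networks whose axioms are inclusions between concept names.*

*Proof.* We reduce the monotone circuit value problem, assuming that the two inputs of a gate are distinct. Each gate $g$ has an ontology $\mathcal O_g$. For a true input gate it is $\{I_g\sqsubseteq J_g\}$, and for a false one it is empty.

A gate $g$ with inputs $h,k$ imports $\{I_h,J_h\}$ from $\mathcal O_h$ and $\{I_k,J_k\}$ from $\mathcal O_k$. A conjunction gate has the axioms $I_g\sqsubseteq I_h$, $J_h\sqsubseteq I_k$ and $J_k\sqsubseteq J_g$. A disjunction gate has $I_g\sqsubseteq I_h$, $I_g\sqsubseteq I_k$, $J_h\sqsubseteq J_g$ and $J_k\sqsubseteq J_g$.

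Viewed as a graph, the renamed closure of $\mathcal O_g$ is the series or parallel composition of disjoint copies of the closures for $h$ and $k$. By induction, it has a path from $I_g$ to $J_g$ iff $g$ is true. Such a path exists iff $I_g\sqsubseteq J_g$ is entailed. ∎

## 7 Reduction to Classical Entailment

The renamed closure of an acyclic network can have exponential size. For concept networks we avoid this by giving each path its own part of the domain instead of its own symbols.

**Theorem 6.** *Let $\mathcal L$ be $\mathcal{SHIQ}$, $\mathcal{SRIQ}$, $\mathcal{SHOIQ}$ or $\mathcal{SROIQ}$. Entailment in acyclic concept $\mathcal L$-networks reduces in polynomial time to classical entailment in $\mathcal L$.*

*Proof.* Give each vertex $\mathcal O$ its own copy $Y^{\mathcal O}$ of every symbol $Y$. Write $\alpha=C\sqsubseteq C'$ in the symbols of $\mathcal O_0$. Then replace each renamed nominal $\{a\}$ by a new concept name $N_a$. The ontology $K$ contains all the resulting nominal-free ontologies, together with the axioms below.

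Take a concept name $X_e$ for each edge $e$. For every renamed role name $r$, add $X_e\sqsubseteq\forall r.X_e$ and $\neg X_e\sqsubseteq\forall r.\neg X_e$. Put $\mathit{End}_{\mathcal O_0}=\sqcap_e\neg X_e$. For every other vertex $\mathcal O$, put
$$\mathit{End}_{\mathcal O}=\big(\sqcup_{e\text{ enters }\mathcal O}X_e\big)\sqcap\big(\sqcap_{e\text{ leaves }\mathcal O}\neg X_e\big).$$
The *links* of an edge $e=\langle\mathcal O,\Sigma_e,\mathcal O'\rangle$ are the set $\{(A^{\mathcal O},A^{\mathcal O'})\mid A\in\Sigma_e\}$ and the singletons $\{(N_a,N_a)\}$. For each edge $e$ and each of its links $\Lambda$, take a new role $u$ and add
$$\mathit{End}_{\mathcal O}\sqsubseteq\exists u.\top,\qquad\mathit{End}_{\mathcal O'}\sqcap X_e\sqsubseteq\exists u^-.\top,\qquad\top\sqsubseteq\forall u.X_e\sqcap\forall u^-.\neg X_e.$$
Add also $A\sqsubseteq\forall u.A'$ and $\neg A\sqsubseteq\forall u.\neg A'$ for all $(A,A')\in\Lambda\cup\{(X_{e'},X_{e'})\mid e'\neq e\}$. If $\mathcal L$ has nominals, declare all $u$ and $u^-$ functional, and add $N_a\sqcap\mathit{End}_{\mathcal O_0}\equiv\{a\}$ for all $a$.

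Different vertices have disjoint sets of roles, so $K$ is an $\mathcal L$-ontology. We show that $\mathcal O_0\models_{\mathcal N}\alpha$ iff $K\models\mathit{End}_{\mathcal O_0}\sqcap C\sqsubseteq C'$.

Take a countable model of $K$ that violates this inclusion. For a path $p$, let the *block* $\Delta_p$ consist of the elements that satisfy exactly those $X_e$ for which $e$ lies on $p$. By acyclicity, a path is determined by its set of edges, and the elements of $\Delta_p$ satisfy $\mathit{End}_{\mathcal O}$ iff $\mathcal O=\mathcal O_p$.

Let $pe$ be a path and $u$ the role of a link of $e$. Every element of $\Delta_p$ has a $u$-successor in $\Delta_{pe}$, and every element of $\Delta_{pe}$ has a $u$-predecessor in $\Delta_p$. In particular, all blocks are non-empty. Renamed roles neither enter nor leave a block, so each block satisfies the nominal-free ontologies. Let $\mathcal I_p$ be the interpretation of the symbols of $\mathcal O_p$ on $\Delta_p$. There are two cases.

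- Without nominals, $\mathcal I_p$ and $\mathcal I_{pe}$ realize the same $\Sigma_e$-types. Replace every $\mathcal I_p$ by a disjoint union of $\omega$ copies. The $\Sigma_e$-reducts then become isomorphic.
- With nominals, each $u$ restricts to a bijection from $\Delta_p$ to $\Delta_{pe}$. The first link shows that the $\Sigma_e$-reducts are isomorphic. The other links show that each $N_a$ has exactly one element in each block, and we let this element interpret $a$.

In both cases Lemma 1 gives a realization that violates $\alpha$.

Conversely, let $(\mathcal I_p)$ be a realization with domain $\Delta$ that violates $\alpha$. For each vertex $\mathcal O$, fix a member $\mathcal J_{\mathcal O}$ of the realization that is a model of $\mathcal O$. Take the union of the blocks $\Delta\times\{p\}$, with the $X_e$ interpreted accordingly. On the block of $p$, interpret the symbols of $\mathcal O_p$ as in $\mathcal I_p$, and those of every other vertex $\mathcal O$ as in $\mathcal J_{\mathcal O}$. Each $N_a$ has exactly one element in each block. Let $a$ denote its element in the block of $\varepsilon$.

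For the first link of $e$, let $u$ map $(x,p)$ to $(x,pe)$ for all paths $pe$. For the link $\{(N_a,N_a)\}$, use any bijections between these blocks that preserve $N_a$. This gives a model of $K$ that violates the inclusion. ∎

For cyclic networks we summarise a reduct by a finite *profile*. We also define a normal form $\mathcal I^*$ of an interpretation $\mathcal I$. Let $\Sigma$ be a finite set of concept names.

- For $\mathcal{SHIQ}$ and $\mathcal{SRIQ}$, the profile $\pi_\Sigma(\mathcal I)$ is the set of realized $\Sigma$-types. The interpretation $\mathcal I^*$ is the disjoint union of $\omega$ copies of a countable elementary substructure of $\mathcal I$.
- For $\mathcal{EL}^{++}$, let $C_t$ be the conjunction of the names in $t\subseteq\Sigma$, with $C_\emptyset=\top$. For each $t$, the profile records the number $\min(|C_t^{\mathcal I}|,2)$ and the inclusions $C_t\sqsubseteq A$, with $A\in\Sigma$, that hold in $\mathcal I$. The interpretation $\mathcal I^*$ is a countable elementary substructure of the direct power $\mathcal I^\omega$.

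In both cases a profile is a table of size exponential in $|\Sigma|$.

**Lemma 4.** *The interpretation $\mathcal I^*$ satisfies every axiom of the logic that $\mathcal I$ satisfies, and violates every concept inclusion of the logic that $\mathcal I$ violates. Up to isomorphism, its $\Sigma$-reduct is determined by $\pi_\Sigma(\mathcal I)$.*

*Proof.* The first claim follows from the preservation properties in Section 3. For disjoint unions, every realized type has $\omega$ elements, which gives the second claim.

In $\mathcal I^\omega$, the type of a sequence is the intersection of the types of its entries. So the type $t$ occurs iff $C_t^{\mathcal I}\neq\emptyset$ and $\mathcal I\not\models C_t\sqsubseteq A$ for all $A\in\Sigma\setminus t$. Suppose that it occurs. If $|C_t^{\mathcal I}|=1$, it occurs exactly once. Otherwise it occurs infinitely often, since finitely many entries suffice to exclude the names outside $t$, and the other entries range freely over $C_t^{\mathcal I}$. So the profile determines whether $t$ has $0$, $1$ or $\omega$ elements in $\mathcal I^*$. ∎

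**Lemma 5.** *Suppose we are given an ontology $F$, candidate profiles $\pi_i$ for finitely many sets $\Sigma_i$, and optionally an inclusion $\alpha$. Whether $F$ has a model with these profiles that violates $\alpha$, if given, can be decided in polynomial time with an oracle for classical entailment. The oracle is applied only to an extension of $F$ by concept inclusions.*

*Proof.* We define an extension $F'$ and a list of inclusions, and accept iff $F'$ entails none of them. The list always contains $\top\sqsubseteq\bot$ and, if given, $\alpha$.

For $\mathcal{SHIQ}$ and $\mathcal{SRIQ}$, let $\hat t$ be the conjunction of literals that describes the $\Sigma_i$-type $t$. Put $\hat t\sqsubseteq\bot$ into $F'$ if $t\notin\pi_i$, and into the list otherwise.

For $\mathcal{EL}^{++}$, put each inclusion $C_t\sqsubseteq A$ over $\Sigma_i$ into $F'$ if $\pi_i$ records it, and into the list otherwise. For each $i$ and $t$, take a new nominal $o$ and proceed according to the recorded number:

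- if it is $0$, add $C_t\sqsubseteq\bot$ to $F'$;
- if it is $1$, add $C_t\equiv\{o\}$ to $F'$;
- if it is $2$, add $\{o\}\sqsubseteq C_t$ to $F'$ and $C_t\sqsubseteq\{o\}$ to the list.

If $\alpha=C\sqsubseteq C'$ is given, add also $\{o'\}\sqsubseteq C$ to $F'$, for a new nominal $o'$.

A model as required expands to a model of $F'$ that violates every listed inclusion. Conversely, suppose that each listed inclusion has a countermodel satisfying $F'$. For $\mathcal{SHIQ}$ and $\mathcal{SRIQ}$, take the disjoint union of these countermodels. For $\mathcal{EL}^{++}$, take their product. In this case no listed inclusion $C_t\sqsubseteq A$ has recorded number $0$, as it would then be entailed. So $F'$ makes the left-hand side of every listed inclusion non-empty in all factors. In both cases the result satisfies $F'$ and violates the whole list, so it is as required. ∎

Now let $\mathcal N$ be quasi-acyclic. For a vertex $\mathcal O$, let $P(\mathcal O)$ be the set of paths from $\mathcal O$ without concept edges. These paths run in an acyclic graph, so there are at most exponentially many. The *fragment* $F(\mathcal O)$ is the part of the renamed closure of $\mathcal O$ contributed by $P(\mathcal O)$. A model $\mathcal I$ of $F(\mathcal O)$ induces interpretations $\mathcal I_p$, for $p\in P(\mathcal O)$, as in Section 4. An *exit* of $\mathcal O$ is a pair $(p,e)$, where $p\in P(\mathcal O)$ and $e$ is a concept edge leaving the last vertex of $p$.

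Let $Z$ be a set of pairs $(e,\pi)$, where $e$ is a concept edge and $\pi$ is a candidate $\Sigma_e$-profile. A model $\mathcal I$ of $F(\mathcal O)$ is *$Z$-supported* if $(e,\pi_{\Sigma_e}(\mathcal I_p))\in Z$ for every exit $(p,e)$. Let $\Phi(Z)$ consist of the pairs $(e,\pi)$ such that the fragment of the target of $e$ has a $Z$-supported model with $\Sigma_e$-profile $\pi$. The operator $\Phi$ is monotone. Let $Z_\infty$ be its greatest fixed point.

**Theorem 7.** *Let $\mathcal N$ be a quasi-acyclic network in $\mathcal{EL}^{++}$, $\mathcal{SHIQ}$ or $\mathcal{SRIQ}$. Then $\mathcal O_0\not\models_{\mathcal N}\alpha$ iff $F(\mathcal O_0)$ has a $Z_\infty$-supported model that violates $\alpha$.*

*Proof.* Let $(\mathcal I_q)$ be a realization that violates $\alpha$. Let $Z$ consist of the pairs $(e,\pi_{\Sigma_e}(\mathcal I_{qe}))$ for all paths $qe$ that end with a concept edge. For every path $q$, the interpretations $\mathcal I_{qp}$ with $p\in P(\mathcal O_q)$ combine into a model of $F(\mathcal O_q)$. This model is $Z$-supported, since $\mathcal I_{qp}=_{\Sigma_e}\mathcal I_{qpe}$ for each exit $(p,e)$. Thus $Z\subseteq\Phi(Z)$, and so $Z\subseteq Z_\infty$. Taking $q=\varepsilon$ gives the required model.

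Conversely, start with the given model of $F(\mathcal O_0)$. Since $Z_\infty=\Phi(Z_\infty)$, we can attach to each of its exits a $Z_\infty$-supported model of the next fragment that has the same profile on the exit edge. Repeat this at the exits of the attached models, and so on.

Every path $q$ splits uniquely at its concept edges. It therefore determines one of the chosen models $\mathcal I$ and a last segment $p$ without concept edges. Assign $(\mathcal I^*)_p$ to $q$. By Lemma 4 this is a model of $\mathcal O_q$, and for $q=\varepsilon$ it violates $\alpha$. The reducts at the two ends of a concept edge are isomorphic by Lemma 4. At the two ends of any other edge they are equal. Lemma 1 now gives a realization that violates $\alpha$. ∎

## 8 Membership Results

**Theorem 8.** *Entailment in acyclic concept networks is ExpTime-complete from $\mathcal{EL}$ to $\mathcal{EL}^{++}$ and from $\mathcal{ALC}$ to $\mathcal{SHIQ}$. It is 2ExpTime-complete from $\mathcal R$ to $\mathcal{SRIQ}$, coNExpTime-complete from $\mathcal{ALCHOIF}$ to $\mathcal{SHOIQ}$, and coN2ExpTime-complete from $\mathcal{ROIF}$ to $\mathcal{SROIQ}$.*

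*Proof.* For the first range, hardness is Theorem 1. Membership follows from Fact 1, because the renamed closure has exponential size [KP, Theorem 10]. For the other ranges, use Theorem 6 and Fact 1. Hardness holds because classical entailment is a special case. ∎

**Theorem 9.** *Entailment in quasi-acyclic networks is in 2ExpTime for $\mathcal{EL}^{++}$ and $\mathcal{SHIQ}$, and in 3ExpTime for $\mathcal{SRIQ}$. Entailment in concept networks is in 2ExpTime for $\mathcal{SRIQ}$.*

*Proof.* There are doubly exponentially many pairs $(e,\pi)$. Starting from the set of all pairs, we reach $Z_\infty$ after at most that many applications of $\Phi$.

To test whether $(e,\pi)\in\Phi(Z)$, enumerate all assignments of profiles allowed by $Z$ to the exits of the target of $e$. Apply Lemma 5 to each assignment, with the set $\Sigma_e$ and the sets $\theta_p(\Sigma_{e'})$ for the exits $(p,e')$. An assignment has exponential size, so there are doubly exponentially many. The condition of Theorem 7 is tested in the same way.

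Altogether we make doubly exponentially many classical entailment tests, each of exponential size. The fragments involved are, up to renaming, subsets of $\widetilde{\mathcal O}$, so they obey the global restrictions on roles. Fact 1 gives the bounds for quasi-acyclic networks.

In a concept network, $F(\mathcal O)=\mathcal O$. Lemma 5 adds no role axioms, so in every test the role axioms have polynomial size. By Fact 2, each test takes doubly exponential time. ∎

We turn to DL-Lite with arbitrary imports. We allow all of DL-Lite$_{bool}^{\mathcal{HN}}$, and also role disjointness axioms $\mathsf{Dis}(R,S)$.

**Definition 3.** A role name is *counted* if it occurs, possibly inverted, in a concept ${\geq}q\,R$ with $q\geq2$ in $\mathcal N$ or $\alpha$. An instance is *separated* if no counted role name occurs, possibly inverted, on the right-hand side of a role inclusion in $\mathcal N$.

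Every instance without role inclusions is separated, and so is every instance without counted roles.

We translate an instance into a concept network $\mathcal N^\dagger$ whose axioms are role-free inclusions and jumps. Let $Q$ consist of $1$ and the numbers occurring in the instance. For each role name of the instance and for its inverse, denoted $R$, introduce concept names $P_R$ and $E_{q,R}$, where $q\in Q$. Then proceed as follows.

1. Replace ${\geq}q\,R$ by $E_{q,R}$ everywhere. This also defines $\alpha^\dagger$.
2. Replace $R\sqsubseteq S$ by $E_{1,R}\sqsubseteq E_{1,S}$, $P_R\sqsubseteq P_S$, and the same two inclusions for $R^-,S^-$.
3. Replace $\mathsf{Dis}(R,S)$ by $P_R\sqsubseteq\neg P_S$.
4. In every ontology, add for all $R$ the inclusions $E_{q',R}\sqsubseteq E_{q,R}$ for $q<q'$, and the jumps $E_{1,R}\leadsto E_{1,R^-}$ and $E_{1,R}\leadsto P_R$.
5. On edges, replace each role name $r$ by all names introduced for $r$ and $r^-$.

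The translation takes polynomial time.

**Lemma 6.** *For a separated instance, $\mathcal O_0\models_{\mathcal N}\alpha$ iff $\mathcal O_0^\dagger\models_{\mathcal N^\dagger}\alpha^\dagger$.*

*Proof.* By step 5, the renamed closure of $\mathcal N^\dagger$ is, up to renaming, the translation $\widetilde{\mathcal O}^\dagger$ of $\widetilde{\mathcal O}$. Copies of different role names are different, so $\widetilde{\mathcal O}$ with $\alpha$ is again separated.

Let $\mathcal I$ be a model of $\widetilde{\mathcal O}$ with domain $\Delta$ that violates $\alpha$. On the domain $\Delta^2$, let $(x,y)$ satisfy the same original concept names as $x$. Let it satisfy $E_{q,R}$ iff $x$ satisfies ${\geq}q\,R$. Interpret $P_R$ by $R^{\mathcal I}$. This is a model of $\widetilde{\mathcal O}^\dagger$ that violates $\alpha^\dagger$.

Conversely, let $\mathcal M\models\widetilde{\mathcal O}^\dagger$, and let $m$ be an element that violates $\alpha^\dagger$. We build a tree whose nodes $x$ have labels $h(x)$ in $\mathcal M$. The root has label $m$. Let $n_R(x)$ be the largest $q\in Q$ with $h(x)\in E_{q,R}^{\mathcal M}$, or $0$ if there is none.

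For each role $R$, give $x$ exactly $n_R(x)$ new *$R$-children*, or one fewer if $x$ is itself an $R^-$-child. Label the $R$-children by elements of $E_{1,R^-}^{\mathcal M}$, which exist by the first jump. This labelling ensures that $n_R(x)\geq1$ whenever $x$ is an $R^-$-child.

If $y$ is an $R$-child of $x$, call $(x,y)$ an *$R$-arc* and $(y,x)$ an *$R^-$-arc*. Exactly $n_R(x)$ $R$-arcs start at $x$, and each ordered pair is an $R$-arc for at most one $R$. Let $\sqsubseteq^*$ be the reflexive transitive closure of the role inclusions of $\widetilde{\mathcal O}$ and their inverses. Interpret a role $S$ by the set of all $R$-arcs with $R\sqsubseteq^*S$. Interpret concept names through $h$.

The role inclusions hold by construction. Suppose that an $R$-arc lies in both $S$ and $S'$. Then $E_{1,R}^{\mathcal M}$ is non-empty, and hence so is $P_R^{\mathcal M}\subseteq P_S^{\mathcal M}\cap P_{S'}^{\mathcal M}$. So $\mathsf{Dis}(S,S')$ is not in $\widetilde{\mathcal O}$.

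By step 2, $x$ has an $S$-successor iff $h(x)\in E_{1,S}^{\mathcal M}$. If the name of $S$ is counted, then $R\sqsubseteq^*S$ implies $R=S$, so $x$ has exactly $n_S(x)$ $S$-successors. Together with step 4, this shows that $x$ satisfies a basic concept of $\widetilde{\mathcal O}$ or $\alpha$ iff $h(x)$ satisfies its translation. The tree is therefore a model of $\widetilde{\mathcal O}$, and its root violates $\alpha$. ∎

**Theorem 10.** *For separated instances, entailment in DL-Lite$_{bool}^{\mathcal{HN}}$-networks with role disjointness is in 2ExpTime.*

*Proof.* In $\mathcal N^\dagger$, replace each jump $A\leadsto B$ by $A\sqsubseteq\exists s.B$, where $s$ is a new role that is not imported. This axiom can be satisfied by a choice of $s$ iff the jump holds. The result is a concept network in $\mathcal{ALC}$, so Lemma 6 and Theorem 9 apply. ∎

**Theorem 11.** *For separated instances, entailment in DL-Lite$_{krom}^{\mathcal{HN}}$-networks with role disjointness is in PTime.*

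*Proof.* Apply Lemma 6. Replace $\bot$ by a new name $Z$, and add $Z\sqsubseteq\neg Z$ to every ontology. All axioms are now jumps or inclusions between literals, and the query has the form $\ell_1\sqsubseteq\ell_2$. Add a new root with the axioms $S\sqsubseteq\ell_1$ and $S\sqsubseteq\neg\ell_2$, where $S$ is a new name. Let it import all other names from the old root. We must decide whether $S$ is empty at the root of every realization.

A *configuration* is a pair $c=(p,\ell)$ of a path and a literal. Its complement is $\bar c=(p,\neg\ell)$. We define two kinds of steps:

- $(p,\ell)\to(p,m)$ if $\mathcal O_p$ contains $\ell\sqsubseteq m$ or $\neg m\sqsubseteq\neg\ell$;
- $(p,\ell)\to(pe,\ell)$ and $(pe,\ell)\to(p,\ell)$ if $\ell$ is a literal over $\Sigma_e$.

Note that $c\to d$ implies $\bar d\to\bar c$. Let $\mathit{Loop}=\{c\mid c\to^*\bar c\}$. A *jump step* leads from $(p,A)$ to $(p,B)$ if $A\leadsto B$ is in $\mathcal O_p$. Call $c$ *bad* if $\mathit{Loop}$ is reachable from $c$ by $\to$-steps and jump steps.

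*Claim. $S$ is empty at the root of every realization iff $(\varepsilon,S)$ is bad or two complementary configurations are bad.*

If $(p,\ell)$ is bad, then $\ell^{\mathcal I_p}=\emptyset$ in every realization. This gives the "if" direction.

For the converse, suppose that neither condition holds. Call a set of configurations *coherent* if it is closed under $\to$ and contains no complementary pair. The set $U_0=\{\bar c\mid c\text{ is bad}\}$ is coherent.

Let $U\supseteq U_0$ be coherent, and let $\bar c\notin U$. Then $U\cup\{d\mid c\to^*d\}$ is coherent. Indeed, $c\to^*d$ with $\bar d\in U$ would give $\bar c\in U$. Similarly, $c\to^*d$ and $c\to^*\bar d$ would give $c\in\mathit{Loop}$, and hence $\bar c\in U_0$.

Call a coherent superset of $U_0$ a *valuation* if it meets every complementary pair. There are countably many pairs. By repeating the extension step, every configuration that is not bad lies in a valuation. No bad configuration does.

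Take the valuations as the domain, and let $A^{\mathcal I_p}$ consist of those that contain $(p,A)$. Closure under $\to$ gives the inclusions and the agreement along edges. The jumps hold because $A^{\mathcal I_p}$ is non-empty iff $(p,A)$ is not bad. Finally, $S^{\mathcal I_\varepsilon}\neq\emptyset$. This proves the claim.

It remains to test the condition of the claim. Let $(\leq_{\mathcal O})$ be the least family of preorders on literals such that:

- $\leq_{\mathcal O}$ contains the inclusions of $\mathcal O$ and their contrapositives;
- if $\langle\mathcal O,\Sigma,\mathcal O'\rangle$ is an edge, $\ell,m$ are over $\Sigma$, and $\ell\leq_{\mathcal O'}m$, then $\ell\leq_{\mathcal O}m$.

This family is computable in polynomial time. Splitting a walk at its visits to $p$ shows, by induction, that $\ell\leq_{\mathcal O_p}m$ iff some $\to$-walk from $(p,\ell)$ to $(p,m)$ visits only paths with prefix $p$.

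Any other walk can be split where it first leaves these paths and where it last enters them. Hence $(p,\ell)\to^*(p,m)$ iff either $\ell\leq_{\mathcal O_p}m$, or $p=qe$ and there are literals $\ell',m'$ over $\Sigma_e$ with
$$\ell\leq_{\mathcal O_p}\ell',\qquad(q,\ell')\to^*(q,m'),\qquad m'\leq_{\mathcal O_p}m.$$
This recursion defines a nondeterministic finite automaton that reads $p$ backwards. Its states are the triples $(\mathcal O,\ell,m)$ and an accepting sink. So for each $\ell$, the paths $p$ with $(p,\ell)\in\mathit{Loop}$ are recognised by an automaton of polynomial size.

The $\to$-steps and jump steps are the transitions of a pushdown system of polynomial size. The literal is the control state. The stack holds the path above a bottom marker, with the last edge on top, so the top symbol determines $\mathcal O_p$. Given a pushdown system and an automaton for a set of configurations, one can compute in polynomial time an automaton for all configurations from which that set is reachable [Bouajjani et al., 1997].

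We thus obtain automata for the bad configurations. We test whether $(\varepsilon,S)$ is bad. For each name $A$, we use a product automaton to test whether some path $p$ makes both $(p,A)$ and $(p,\neg A)$ bad. All these tests take polynomial time. ∎

## 9 Conclusions

For $\mathcal{EL}^{++}$, $\mathcal{SHIQ}$ and $\mathcal{SRIQ}$, one concept edge on every cycle suffices for decidability. Closure under products or disjoint unions makes the information that crosses such an edge finite. The logic $\mathcal{ALCO}$ has neither closure property, and its concept networks are undecidable.

Among the 24 basic DL-Lite logics, entailment under arbitrary imports is decidable exactly for those that do not combine role inclusions with functionality or number restrictions. It is tractable exactly for the core and Krom logics among them.

We have not determined the exact complexity of acyclic networks for the DL-Lite logics outside this tractable range. We have also not considered alternative notions of agreement between models, a further direction proposed in [KP].
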